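# Error-correcting binary sensing matrices of optimal order from function fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensing matrix with entries 0 and 1 needs on the order of $k\log n/\log k$ rows to determine every $k$-sparse signal in $\mathbb R^n$. For every fixed $\tau<1/4$ and all $n\ge k\ge 2$, we give a deterministic polynomial-time construction of such a matrix with $O(k\log n/\log k)$ rows. It determines the signal even when an adversary replaces a fraction $\tau$ of the measurements, the others being exact. If the measurements are rational, the nonzero entries of the signal and the labels of their columns are found in time polynomial in $k$, $\log n$ and the length of the input. The fraction $1/4$ cannot be increased. As a consequence, we obtain efficiently decodable noise-resistant fingerprinting codes whose rate has optimal order, as asked for by Vorobyev. The construction attaches weights to the graphs of functions in a Riemann-Roch space and then simulates the weights by zeros and ones.

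## 1 Introduction

Compressed sensing asks how few linear measurements $\mathbf y=\Phi\mathbf x$ suffice to identify a signal $\mathbf x\in\mathbb R^n$ that is $k$-sparse, that is, has at most $k$ nonzero entries. Binary $m\times n$ matrices $\Phi$ are of particular interest, since each measurement is then a sum over a subset of the coordinates.

DeVore [6] built such matrices from polynomials over finite fields. Li, Gao, Ge, and Zhang [16] extended his construction to function fields, and Matthews and Peachey [17] carried it out for function fields defined by linearized polynomials. In each case, a function $f$ gives a column with a 1 in row $(P,a)$ exactly when $f(P)=a$. These matrices are analyzed through their coherence. By the Welch bound, coherence cannot certify sparsity beyond order $\sqrt m$ once $n\ge 2m$.

We seek deterministic binary matrices with the least possible number of rows, and we allow some of the measurements to be wrong.

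**Definition 1.1.** *A matrix $\Phi$ is $(k,t)$-correcting if $\Phi\mathbf x$ and $\Phi\mathbf x'$ differ in more than $2t$ entries whenever $\mathbf x,\mathbf x'\in\mathbb R^n$ are distinct and $k$-sparse.*

Equivalently, $\mathbf x$ is determined after any $t$ measurements have been replaced by arbitrary real numbers. Two standard arguments show what one can hope for.

**Proposition 1.2.** *If a binary $m\times n$ matrix is $(k,t)$-correcting and $n\ge k\ge2$, then*
$$m\ge \frac{k\log n}{2\log(k+1)}\qquad\text{and}\qquad m>\frac{4tn}{n+1}.$$

*Proof.* Any $k$ columns are independent, so $m\ge k$. The sums of $k$ distinct columns are distinct, so $(n/k)^k\le (k+1)^m$. Hence $n^k\le(k+1)^{2m}$. The columns and the zero vector are $n+1$ binary words. Summing their pairwise distances gives $\binom{n+1}{2}(2t+1)\le m(n+1)^2/4$. □

For $t=0$, Bshouty and Mazzawi [4] showed that random matrices attain the first bound up to a constant. Vorobyev [23] showed that random matrices attain the same order while tolerating any fraction $\tau<1/4$ of errors, when $k$ is fixed and the signal is uniform on its support. He asked for a code of optimal rate with an efficient decoder.

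To our knowledge, the best published deterministic constructions use order $k\log n$ rows when $k\le n^{1-\epsilon}$. Parity check matrices of binary BCH codes give this bound [9], and composing them with a good binary code, as in [18], adds error tolerance. Efficient algorithms with the optimal order of measurements are known for binary signals in easier models. The algorithm in [5] is adaptive and tolerates $k^c$ errors for $c<1$. The algorithm in [13] recovers a random signal from exact measurements with high probability.

Our main result meets both bounds of Proposition 1.2, the first up to a constant factor.

**Theorem 1.3.** *Fix $0\le\tau<1/4$. There is a constant $C_\tau$ such that, for all $n\ge k\ge 2$, one can construct a binary $(k,\lfloor\tau m\rfloor)$-correcting $m\times n$ matrix $\Phi$ with*
$$m\le C_\tau\,\frac{k\log n}{\log k}$$
*in time polynomial in $n$. Each column has a label from which it can be computed in time polynomial in $k$ and $\log n$.*

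*Suppose that $\mathbf x$ is $k$-sparse and that $\mathbf y\in\mathbb Q^m$ differs from $\Phi\mathbf x$ in at most $\tau m$ entries. Then the nonzero entries of $\mathbf x$ and the labels of their columns can be found from $\mathbf y$ in time polynomial in $k$, $\log n$ and the bit length of $\mathbf y$. All of these algorithms are deterministic.*

The theorem concerns exactly sparse signals and gross errors. It asserts no restricted isometry property, and the constant $C_\tau$ is large.

As in [4], we work modulo a prime $p$, here a small power of $k$. We first find vectors in characteristic $p$ that determine sparse signals and that consist of geometric progressions. Writing their entries in binary would cost a factor $\log p$, which is exactly the factor to be saved. The main step is to represent them by zeros and ones at constant cost, in a way that survives a constant fraction of errors.

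Several ingredients have predecessors. Reducing a high power modulo an irreducible polynomial is the device of Parvaresh and Vardy [19]. Passing from a large field to a small one along a curve was suggested by the evaluation data structure of Bhargava, Ghosh, Kumar, and Mohapatra [3]. Lemma 3.4 uses the two-layer encoding of Alon, Edmonds, and Luby [2], followed by a cleanup step in the spirit of Spielman [21]. Theorem 3.8 combines expander amplification [1] with Forney's weighted decoding [10], as do Guruswami and Indyk [12].

Section 2 contains the function field construction. Section 3 converts it into binary matrices and proves Theorem 1.3 and its consequences. Section 4 records what remains open.

**Notation.** For a function field $F$ of genus $g$ with a rational place $P_\infty$, we write $v_\infty$ for the valuation at $P_\infty$. The Riemann-Roch space of a divisor $A$ is $\mathcal L(A)$, and $\mathcal L_a:=\mathcal L(aP_\infty)$. The unit vector with index $z$ is $\mathbf e_z$. We take $0^0=1$. We use freely that Reed-Solomon codes can be decoded in polynomial time up to half their minimum distance.

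## 2 Function fields defined by linearized polynomials and functions with few poles

Let $\ell$ be a prime power and $Q=\ell^2$. We use the function fields $F_\nu=\mathbb F_Q(X_1,\dots,X_\nu)$ given by
$$X_{i+1}^\ell+X_{i+1}=\frac{X_i^\ell}{X_i^{\ell-1}+1},\qquad 1\le i<\nu .$$

**Lemma 2.1** (Garcia and Stichtenoth [11])**.** *The field $F_\nu$ has constant field $\mathbb F_Q$, degree $\ell^{\nu-1}$ over $\mathbb F_Q(X_1)$, and genus $g<\ell^\nu$. The pole of $X_1$ is totally ramified and gives a rational place $P_\infty$. There are at least $(\ell-1)\ell^\nu$ other rational places.*

We also need three standard facts.

1. The number of places of degree $d$ is at least $\big(Q^d-(2+7g)Q^{d/2}\big)/d$ [22, Corollary 5.2.10].
2. Riemann-Roch bases, principal divisors, the places above a given place, values of functions, and local expansions can be computed in time polynomial in $Q$, the degree of a plane model, and the degrees of the data [7, 14]. Here $X_1$ and $X_\nu$ give a plane model of degree at most $2\ell^{\nu-1}$. The polynomial factorizations involved can be done deterministically, since time polynomial in $Q$ is allowed.
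3. A function in $\mathcal L_a$ can be found in polynomial time from its values at $N$ rational places other than $P_\infty$ if at most $(N-a-g-1)/2$ of the values are wrong [20].

The columns of our matrices will be labelled by places of a fixed degree $d$. The construction rests on the identity
$$r=\sum_{j=0}^{J-1}\frac{wf^j}{\phi^{j+1}}+r\left(\frac f\phi\right)^J,\qquad\text{where } w=(\phi-f)r. \tag{1}$$
We choose $f$ so that $\phi-f$ cancels the poles of $r$ away from $P_\infty$. Then $J$ functions of small degree determine a long expansion of $r$ at $P_\infty$, and their values at each rational place form a geometric progression.

**Theorem 2.2.** *Let $d\ge2$, and let $\Gamma=\ell^\nu$ be the least power of $\ell$ with $\Gamma\ge d$. Suppose that the integers $k\ge1$ and $J\ge2$ satisfy*
$$kd\le J^2\Gamma\qquad\text{and}\qquad 24J<\ell .$$
*Then $F_\nu$ has at least $\ell^d$ places of degree $d$, and it has $N:=24J\Gamma$ distinct rational places $P_1,\dots,P_N\ne P_\infty$. To each place $\mathfrak p$ of degree $d$ one can attach functions $f_{\mathfrak p},w_{\mathfrak p}$, with no poles outside $P_\infty$, so that the following hold.*

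*(a) $w_{\mathfrak p}f_{\mathfrak p}^j\in\mathcal L_{9J\Gamma}$ for $0\le j<J$.*

*(b) Every $k$-sparse vector $(x_{\mathfrak p})$ over $\mathbb F_Q$ can be recovered from the functions*
$$V_j=\sum_{\mathfrak p}x_{\mathfrak p}w_{\mathfrak p}f_{\mathfrak p}^j,\qquad 0\le j<J.$$

*(c) Every function in $\mathcal L_{9J\Gamma}$ can be recovered from its values at $P_1,\dots,P_N$ if at most $N/4$ of them are wrong.*

*Computing $f_{\mathfrak p},w_{\mathfrak p}$ from $\mathfrak p$, and both recoveries, take time polynomial in $\ell$ and $\Gamma$.*

*Proof.* We have $g<\Gamma<\ell d$ and $\ell>48$, so $\ell^d\ge 8\ell d\ge d+2+7g$. Fact 1 then gives at least $\ell^d$ places of degree $d$. The rational places exist by Lemma 2.1. Part (c) follows from Fact 3, since $(N-9J\Gamma-g-1)/2\ge 7J\Gamma$.

Put $D=3\Gamma$, so that $D\ge d+2g$. Fix a function $\phi$ with pole divisor exactly $(J+1)DP_\infty$. For each $\mathfrak p$ of degree $d$, the Riemann-Roch Theorem provides
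$$r_{\mathfrak p}\in\mathcal L(\mathfrak p+DP_\infty)\setminus\mathcal L_D .$$
It also shows that $\mathcal L_D$ maps onto the residue field at $\mathfrak p$. So there is $f_{\mathfrak p}\in\mathcal L_D$ with $f_{\mathfrak p}(\mathfrak p)=\phi(\mathfrak p)$. Make both choices by a fixed rule, and set $w_{\mathfrak p}=(\phi-f_{\mathfrak p})r_{\mathfrak p}$. The simple pole at $\mathfrak p$ cancels, so $w_{\mathfrak p}\in\mathcal L_{(J+2)D}$. Hence $w_{\mathfrak p}f_{\mathfrak p}^j\in\mathcal L_{(2J+1)D}$ for $j<J$, which proves (a).

For (b), set
$$R=\sum_{\mathfrak p}x_{\mathfrak p}r_{\mathfrak p},\qquad \widetilde R=\sum_{j<J}V_j\phi^{-j-1}.$$
The function $\widetilde R$ is known. Since $v_\infty(f_{\mathfrak p}/\phi)\ge JD$, identity (1) gives
$$v_\infty(R-\widetilde R)\ge (J^2-1)D\ge 2kd+\Gamma>2kd+g. \tag{2}$$
Let $E$ be the sum of the places in the support of $(x_{\mathfrak p})$, so that $\deg E\le kd$. By linear algebra, look for
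$$0\ne a\in\mathcal L_{kd+g},\qquad b\in\mathcal L_{kd+g+D}\qquad\text{with}\qquad v_\infty(a\widetilde R-b)>kd .$$
A solution exists by (2): take $0\neq a\in\mathcal L((kd+g)P_\infty-E)$ and $b=aR$. For any solution, (2) shows that $v_\infty(aR-b)>kd$, while the pole divisor of $aR-b$ is at most $E$. Therefore $aR-b=0$, and we have found $R=b/a$. The poles of $R$ other than $P_\infty$ are exactly the places in the support, and at each of them $x_{\mathfrak p}=(R/r_{\mathfrak p})(\mathfrak p)$. The running times follow from Facts 2 and 3. □

**Example 2.3.** *The effect of the weights $w_{\mathfrak p}$ is already visible over $\mathbb F_q(Y)$. Let $H=\lfloor q/2\rfloor\ge d$ and $J=\lfloor q/2d\rfloor$. For each monic irreducible $\pi$ of degree $d$, divide with remainder to get $Y^H=w_\pi\pi+f_\pi$. Take DeVore's column for $f_\pi$ and replace the 1 in row $(y,f_\pi(y))$ by $w_\pi(y)$.*

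*A relation over $\mathbb F_q$ among $s$ of these columns forces $V_j=0$ for $j<J$, since $\deg V_j<q$. By (1), the nonzero function $\sum x_\pi/\pi$ then vanishes at infinity to order at least $J(H-d)$. So $s\ge J(H-d)/d$, which for fixed $d$ is a constant fraction of the $q^2$ rows. In DeVore's unweighted matrix, the $2q$ columns given by $c$ and $Y+c$, for $c\in\mathbb F_q$, are already dependent.*

## 3 Error-correcting compressed sensing matrices

Throughout this section, $p\ge5$ is a prime and
$$h=p^2,\qquad q=h^3,\qquad \ell=q^4,\qquad Q=\ell^2=q^8 .$$
Up to and including Theorem 3.7, all implied constants are absolute.

**Definition 3.1.** *Let $(\mathbf a_i)_{i\in I}$ be a finite family in an $\mathbb F_p$-vector space. A sketch of this family, of length $M$ and tolerance $\delta$, consists of vectors $\mathbf s_i\in\{0,\pm1\}^M$ and a decoder with the following property. For every $\mathbf x\in\mathbb F_p^I$, given a word of $\mathbb F_p^M$ that differs from $\sum x_i\mathbf s_i$ in at most $\delta M$ entries, the decoder returns $\sum x_i\mathbf a_i$.*

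*A sketch is good if $\delta$ is at least a positive absolute constant, and if the map $i\mapsto\mathbf s_i$ and the decoder run in time polynomial in $p$ and $M$.*

No sparsity is assumed in this definition. On other inputs, a decoder is stopped at its time bound and may return anything.

**Lemma 3.2.** *(a) A sketch of $(\mathbf a_i)$ is also a sketch of $(L\mathbf a_i)$ for any $\mathbb F_p$-linear map $L$.*

*(b) Suppose that $\mathbf a_i=(\mathbf a_{i,1},\dots,\mathbf a_{i,N})$, where every $\mathbf a_{i,j}$ belongs to a family with a sketch of length $M$ and tolerance $\delta$. Juxtaposing these sketches gives a sketch of $(\mathbf a_i)$ of length $NM$ and tolerance $\delta/N$.*

*(c) If, in (b), all $\mathbf a_i$ lie in an $\mathbb F_p$-linear code with a decoder that corrects $N/4$ wrong components, then the tolerance is at least $\delta/4$.*

*Proof.* For (a), apply $L$ after decoding. For (b), decode each block. For (c), at most $N/4$ blocks contain more than $\delta M$ errors, so decode each block and then decode the outer code. □

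Every linear map and outer decoder used below runs in polynomial time, and (b) is used only for bounded $N$. So these rules preserve goodness. We begin with unit vectors.

**Lemma 3.3.** *For $1\le a\le4$, there is a $(2p)^a\times p^a$ matrix $G_a$ whose columns form a good sketch, of tolerance $8^{-a}$, of the unit vectors of $\mathbb F_p^{p^a}$.*

*Proof.* The polynomial $(Y-z)^{(p-1)/2}$ takes only the values $0,\pm1$ on $\mathbb F_p$. Any $(p+1)/2$ of these polynomials with distinct $z\in\mathbb F_p$ are independent, because their coefficient matrix is a Vandermonde matrix scaled by nonzero binomial coefficients.

Split $\mathbb F_p$ into two sets of size at most $(p+1)/2$. Let $G_1$ be block diagonal, with one block for each set, whose columns list the values of the corresponding polynomials. Each block maps injectively into a Reed-Solomon code of distance $(p+1)/2$. So $p/4$ errors can be corrected, which is tolerance $1/8$.

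Put $G_a=G_1^{\otimes a}$. A tensor product of codes with tolerances $\delta$ and $\delta'$ has tolerance $\delta\delta'$. Indeed, if one decodes all lines in the first direction, at most a fraction $\delta'$ of them fail, and one can then decode in the second direction. □

The next lemma replaces the single nonzero entry by an arbitrary binary pattern along one line of a cube.

**Lemma 3.4.** *The arrays $\mathbf v\otimes\mathbf e_b\otimes\mathbf e_c\in\mathbb F_p^{\mathbb F_h\times\mathbb F_h\times\mathbb F_h}$, where $\mathbf v\in\{0,1\}^{\mathbb F_h}$ and $b,c\in\mathbb F_h$, have a good sketch of length $144h^3$.*

*Proof.* View an array $U$ as a list of vectors $U_\xi\in\mathbb F_p^{\mathbb F_h}$, indexed by the points $\xi$ of the plane $\mathbb F_h^2$ of the first two coordinates. The sketch has two parts. The first determines all but at most $h$ of the $U_\xi$, and the second corrects the rest.

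*First part.* Assign to each of the $4h$ rows $\rho$ of $G_2$ a slope $\kappa_\rho\in\mathbb F_h\setminus\{0\}$, using each slope at most five times. For $s\in\mathbb F_h$, put
$$\mathbf u_{\rho,s}=\Big(\big(G_2U_{(a,\,s+\kappa_\rho a)}\big)_\rho\Big)_{a\in\mathbb F_h}\in\mathbb F_p^{\mathbb F_h}.$$
Record all the vectors $G_2\mathbf u_{\rho,s}$. This is a linear function of $U$ with $16h^3$ entries. If $U=\mathbf v\otimes\mathbf e_b\otimes\mathbf e_c$, only the unique $a$ with $s+\kappa_\rho a=b$ can contribute to $\mathbf u_{\rho,s}$. So $\mathbf u_{\rho,s}$ is zero or a signed unit vector, and all recorded entries lie in $\{0,\pm1\}$.

*Second part.* Identify $\mathbb F_h^2$ with $\mathbb F_{h^2}$, and form the vector-valued polynomial
$$\sigma_U(Y)=\sum_{j<2h}Y^j\sum_\xi \xi^jU_\xi .$$
Its values at $4h$ fixed points of $\mathbb F_{h^2}$ form a word of a Reed-Solomon code that corrects $h$ wrong components. If $U=\mathbf v\otimes\mathbf e_b\otimes\mathbf e_c$, each value has the form $\beta\mathbf e_c$ with $\beta\in\mathbb F_{h^2}$.

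Split $\beta$ into two coordinates $\beta_1,\beta_2\in\mathbb F_h$. Each $\beta_i\mathbf e_c$ is the image of the unit vector $\mathbf e_{(\beta_i,c)}\in\mathbb F_p^{h^2}$ under one fixed $\mathbb F_p$-linear map. Using $G_4$ and Lemma 3.2, we obtain a sketch of the polynomials $\sigma_U$ of length $4h\cdot2\cdot16h^2=128h^3$ and tolerance $2^{-15}$.

*Decoding.* Let $U$ be any linear combination of the given arrays, and suppose that there are at most $2^{-17}h^3$ errors in total. The second part yields $\sigma_U$.

Call $(\rho,s)$ bad if the record $G_2\mathbf u_{\rho,s}$ has more than $h/16$ errors. There are at most $2^{-13}h^2$ bad pairs, and Lemma 3.3 recovers $\mathbf u_{\rho,s}$ for all other pairs. For $\xi=(a,b)$, the pair $(\rho,b-\kappa_\rho a)$ supplies an estimate of $(G_2U_\xi)_\rho$. Let $Z(\xi)$ count the $\rho$ for which this pair is bad. A second use of Lemma 3.3 recovers $U_\xi$ whenever $Z(\xi)\le h/16$.

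For a uniformly random $\xi$, the mean $\mu$ of $Z$ is at most $2^{-13}h$. The variables $b-\kappa a$ for distinct slopes $\kappa$ are pairwise independent. Each slope occurs at most five times, so the variance of $Z$ is at most $5\mu$. By Chebyshev's inequality,
$$\Pr[Z>h/16]\le\frac{5\mu}{(h/32)^2}<\frac1h .$$
We therefore obtain an array $\widehat U$ with $\widehat U_\xi\ne U_\xi$ for fewer than $h$ points $\xi$. The polynomial $\sigma_{\widehat U}-\sigma_U$ lists the sums $\sum_\xi\xi^j(\widehat U_\xi-U_\xi)$ for $j<2h$. Reed-Solomon syndrome decoding, in each coordinate, now gives $\widehat U-U$ and hence $U$. □

Binary patterns can in turn simulate arbitrary weights.

**Lemma 3.5.** *The vectors $\beta\mathbf e_z\in\mathbb F_q^{\mathbb F_q}$, where $\beta,z\in\mathbb F_q$, have a good sketch of length $O(q)$.*

*Proof.* Identify the index set $\mathbb F_h$ of $\mathbf v$ with the plane $\mathbb F_p^2$. Let $B\subset\mathbb F_p^2$ be a square grid of side $(p-1)/2$. For $z\in B$, let $\lambda_z$ be the Lagrange polynomial equal to 1 at $z$ and to 0 on the rest of $B$. Its total degree is at most $p-3$. Define the linear map
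$$T:\mathbb F_p^{\mathbb F_p^2}\to\mathbb F_p^B,\qquad (T\mathbf v)_z=\sum_{y\in\mathbb F_p^2}v_y\lambda_z(y).$$
A polynomial of degree less than $p-1$ sums to zero on every line. So if $\mathbf v$ is the indicator of a line through $z\in B$ with the point $z$ removed, then $T\mathbf v=-\mathbf e_z$. The $p+1$ punctured lines through $z$ are disjoint. Taking unions of them, we see that every $\mathbb F_p$-multiple of $\mathbf e_z$ equals $T\mathbf v$ for a binary vector $\mathbf v$.

Apply $T$ to the first factor in Lemma 3.4. This gives a good sketch of all multiples of unit vectors in an $\mathbb F_p$-space of dimension $|B|h^2\ge q/9$. Finally, split the index set $\mathbb F_q$ into nine parts of size at most $|B|h^2$, and split $\beta$ into its six coordinates over $\mathbb F_p$. Lemma 3.2(b) with $N=54$ completes the proof. □

We next sketch geometric progressions. Their ratios lie in a field far larger than the length we can afford, so we use (1) a second time to descend to $\mathbb F_q$.

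**Lemma 3.6.** *Let $q^2/100\le J\le Q/2$. The vectors $(\omega\gamma^j)_{0\le j<J}$, where $\omega,\gamma\in\mathbb F_Q$, have a good sketch of length $O(J)$.*

*Proof.* We first treat progressions of length $J_0=\lfloor q^2/200\rfloor$. Let $\mathrm{Tr}$ be the trace from $\mathbb F_Q$ to $\mathbb F_q$. An element $\alpha\in\mathbb F_Q$ is a linear function of the eight values $\mathrm{Tr}(\theta\alpha)$, where $\theta$ runs over a basis. By Lemma 3.2(a) and (b), it is enough to sketch the vectors $(\mathrm{Tr}(\omega\gamma^j))_{j<J_0}$.

Put
$$r=\sum_{j\ge0}\mathrm{Tr}(\omega\gamma^j)Y^{-j-1}=\sum_{i=0}^{7}\frac{\omega^{q^i}}{Y-\gamma^{q^i}},\qquad \pi=\prod_{i=0}^7\big(Y-\gamma^{q^i}\big).$$
Both $\pi$ and $\pi r$ lie in $\mathbb F_q[Y]$. Let $H=\lfloor q/4\rfloor$ and $S=\lfloor q/32\rfloor$, and let $f$ be the remainder of $Y^H$ modulo $\pi$. Then $w=(Y^H-f)r$ is a polynomial of degree less than $H$. Hence $\deg(wf^j)<q/2$ for $j<S$.

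By (1), the difference
$$r-\sum_{j<S}wf^jY^{-H(j+1)}$$
involves only powers $Y^{-i}$ with $i>S(H-7)$. Since $q\ge5^6$, we have $S(H-7)\ge J_0$. So the first $J_0$ traces are a fixed linear function of the tuple $(wf^j)_{j<S}$.

The values of this tuple at the points $y\in\mathbb F_q$ form a word of a Reed-Solomon code that corrects $q/4$ wrong components. The component at $y$ is the image of $w(y)\mathbf e_{f(y)}$ under the $\mathbb F_q$-linear map $\mathbf e_z\mapsto(z^j)_{j<S}$. Lemmas 3.5 and 3.2 give a good sketch of length $O(q^2)$.

For general $J$, let $K=\lceil J/J_0\rceil$. Cut $(\omega\gamma^j)_{j<KJ_0}$ into $K$ consecutive pieces, and regard them as the coefficients of a vector-valued polynomial. Its values at $2K\le Q$ fixed points of $\mathbb F_Q$ form a word of a code that corrects $K/2$ wrong components. The value at $\theta$ is
$$\Big(\omega\sum_{i<K}(\theta\gamma^{J_0})^i\Big)\cdot(\gamma^j)_{j<J_0},$$
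which is a progression of length $J_0$. Lemma 3.2 gives a good sketch of length $O(Kq^2)=O(J)$. □

**Theorem 3.7.** *There is an absolute constant $\delta>0$ with the following property. For all $n\ge k\ge2$, there are a prime $p=O(k^{1/48})$ and a matrix $\Psi\in\{0,\pm1\}^{M\times n}$ with $M=O(k\log n/\log k)$ such that every $k$-sparse $\mathbf x\in\mathbb F_p^n$ can be recovered from $\Psi\mathbf x$ after at most $\delta M$ errors. Recovery, and computing a column from its label, take time polynomial in $k$ and $\log n$. The labels can be listed in time polynomial in $n$.*

*Proof.* Let $p\ge5$ be the least prime for which $\ell=p^{24}\ge100\sqrt k$. By Bertrand's postulate, $k\le Q=O(k)$. Put $d=2\lceil\log_Qn\rceil$, so that $\ell^d\ge n$ and $2\le d\le4\log n/\log k$. Take $\Gamma$ as in Theorem 2.2 and set
$$J=\left\lceil\frac{\ell}{100}\sqrt{\frac d\Gamma}\,\right\rceil .$$
Since $d\le\Gamma<\ell d$, we have
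$$\frac{q^2}{100}\le J\le\frac{\ell}{100}+1,\qquad kd\le J^2\Gamma=O(kd).$$
Thus Theorem 2.2 and Lemma 3.6 both apply.

Label the columns by $n$ places of degree $d$. They can be found by examining the places above the irreducible polynomials in $X_1$ of degree dividing $d$. There are at most $Q^d\le(nQ)^2$ such polynomials.

The column labelled $\mathfrak p$ is the juxtaposition, over $1\le i\le N$, of the sketches from Lemma 3.6 of
$$\big(w_{\mathfrak p}(P_i)f_{\mathfrak p}(P_i)^j\big)_{0\le j<J}.$$
Its length is $O(NJ)=O(J^2\Gamma)=O(kd)$. By Theorem 2.2(a) and (c) and Lemma 3.2(c), these columns form a good sketch of the tuples $(w_{\mathfrak p}f_{\mathfrak p}^j)_{j<J}$. Its decoder returns $V_0,\dots,V_{J-1}$, and Theorem 2.2(b) then returns $\mathbf x$. □

We now pass to binary entries and raise the tolerance to its limit.

**Theorem 3.8.** *For each fixed $\tau<1/4$, Theorem 3.7 holds for a binary matrix $\Phi$ with $m\le C_\tau k\log n/\log k$ rows and up to $\tau m$ errors.*

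*Proof.* Add zero rows to $\Psi$ so that $M$ is a square. This divides $\delta$ by at most 4. A suitable power of the Margulis-Gabber-Galil expander [15, Theorem 8.2] is a $\Delta$-regular multigraph on the rows of $\Psi$ whose normalized adjacency matrix $A$ has all nontrivial eigenvalues at most $(1/4-\tau)\sqrt\delta$ in absolute value. Here $\Delta$ depends only on $\tau$.

Let $\Sigma=\{0,\pm1\}^\Delta$. For a vertex $v$ with neighbors $\rho_1,\dots,\rho_\Delta$, put $\psi_v(i)=(\Psi_{\rho_1,i},\dots,\Psi_{\rho_\Delta,i})\in\Sigma$. The matrix $\Phi$ has one row for each vertex $v$ and each subset $S\subseteq\Sigma$, with
$$\Phi_{(v,S),i}=\begin{cases}1&\text{if }\psi_v(i)\in S,\\0&\text{otherwise.}\end{cases}$$
So $m=2^{|\Sigma|}M$.

Given $\mathbf x\in\mathbb F_p^n$, define $\mathbf u_v\in\mathbb F_p^\Sigma$ by $u_v(\sigma)=\sum_{i:\,\psi_v(i)=\sigma}x_i$. This vector determines the entries $(\Psi\mathbf x)_{\rho_j}=\sum_\sigma\sigma_ju_v(\sigma)$. The block of $\Phi\mathbf x$ at $v$ lists the subset sums of $\mathbf u_v$. Such lists form a linear code of relative distance at least $1/2$: if $u(\sigma)\ne0$, then two subsets that differ only in $\sigma$ cannot both have sum zero.

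Let $\eta_v$ be the fraction of errors in block $v$. For each $v$, look for a codeword at relative distance $\epsilon_v<1/4$ from the received block. The block length is bounded, so one can try every set of error positions and solve a linear system. If such a codeword exists, $v$ votes at each neighbor $\rho$ for the corresponding value of $(\Psi\mathbf x)_\rho$, with weight $1/4-\epsilon_v$.

Let $s_v$ be this weight if the codeword is correct, its negative if the codeword is incorrect, and 0 if there is none. In these three cases we have, respectively, $\eta_v=\epsilon_v$, $\eta_v\ge1/2-\epsilon_v$, and $\eta_v\ge1/4$. Hence $s_v\ge1/4-\eta_v$ always. It follows that the correct value wins the vote at $\rho$ whenever $(A\eta)_\rho<1/4$.

The mean $\bar\eta$ is at most $\tau$, and
$$\|A\eta-\bar\eta\mathbf 1\|_2^2\le(1/4-\tau)^2\delta M .$$
So the vote fails for at most $\delta M$ rows $\rho$, and Theorem 3.7 recovers $\mathbf x$. □

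*Proof of Theorem 1.3.* Take $\Phi$ from Theorem 3.8 and put $t=\lfloor\tau m\rfloor$. If $\mathbf z\in\mathbb F_p^n$ is nonzero and $2k$-sparse, then $\Phi\mathbf z$ has more than $2t$ nonzero entries. Otherwise, writing $\mathbf z$ as a difference of two $k$-sparse vectors would give a word with two correct decodings.

Suppose now that $\mathbf z\in\mathbb R^n$ is nonzero and $2k$-sparse, and that $\Phi\mathbf z$ has at most $2t$ nonzero entries. Requiring $\mathbf z$ and $\Phi\mathbf z$ to vanish outside these supports is a rational linear system. It therefore has an integer solution whose entries have greatest common divisor 1. Reducing this solution modulo $p$ contradicts the previous paragraph. Thus $\Phi$ is $(k,t)$-correcting.

For the algorithm we use $p$-adic lifting, as in [8]. Scale so that $\mathbf y\in\mathbb Z^m$. By the first paragraph, the submatrix formed by the uncorrupted rows and the columns in the support of $\mathbf x$ has full column rank modulo $p$. By Cramer's rule, the entries of $\mathbf x$ are fractions with denominators prime to $p$, and with numerators and denominators at most $B=k!\max(1,\|\mathbf y\|_\infty)$ in absolute value.

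Decode $\mathbf y$ modulo $p$, and lift the result to $\mathbf x_0\in\{0,\dots,p-1\}^n$. Then $(\mathbf x-\mathbf x_0)/p$ has denominators prime to $p$, and its support lies in that of $\mathbf x$. Its measurements agree with the integer vector $\lfloor(\mathbf y-\Phi\mathbf x_0)/p\rfloor$ in every uncorrupted row. Computing this vector requires at most $k$ columns of $\Phi$.

Repeating the step $L$ times gives $\mathbf x$ modulo $p^L$. Once $p^L>2B^2$, rational reconstruction gives $\mathbf x$. This takes $O(\log B)$ rounds. □

**Corollary 3.9.** *Fix $\epsilon>0$. For all $n\ge k\ge2$ and $t\ge0$, one can construct a binary $(k,t)$-correcting matrix with $n$ columns and at most*
$$(4+\epsilon)t+O_\epsilon\!\left(\frac{k\log n}{\log k}\right)$$
*rows. The running times are as in Theorem 1.3, with an additional polynomial dependence on $t$.*

*Proof.* Choose $0<\tau<1/4$ with $1/\tau<4+\epsilon$. Let $\Phi$ have $m_0$ rows and put $t_0=\lfloor\tau m_0\rfloor$. By increasing $\Delta$, we may assume that $m_0\le(4+\epsilon)t_0$. Stack $\lfloor t/t_0\rfloor+1$ copies of $\Phi$. The result is $(k,t)$-correcting and has at most $(4+\epsilon)t+m_0$ rows. Some copy receives at most $t_0$ errors. Decode every copy, and return the unique $k$-sparse candidate that agrees with all but at most $t$ measurements. □

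In multimedia fingerprinting, each user receives a binary codeword, and a coalition releases a noisy linear combination of its codewords. The following corollary gives the efficient decoding asked for in [23]. The order of the rate is optimal by Proposition 1.2.

**Corollary 3.10.** *Fix $0<\tau<1/4$. For every $k\ge2$, there are binary codes of arbitrarily large length $m$ and rate $\Omega_\tau(\log k/k)$ in which the labels of any coalition of at most $k$ users can be found, in time polynomial in $m$ and the input length, from a rational vector of either of the following kinds:*

*(a) a linear combination of their codewords with nonzero coefficients, altered in at most $\tau m$ entries;*

*(b) the average of their codewords, plus noise of Euclidean norm at most $\sqrt{\tau m}/(2k^2)$.*

*Proof.* Use the columns of $\Phi$. Part (a) is Theorem 1.3. For (b), round each entry to the nearest fraction with denominator at most $k$. Distinct such fractions differ by more than $1/k^2$, so rounding fails only where the noise exceeds $1/(2k^2)$ in absolute value. This happens in at most $\tau m$ entries. □

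## 4 Conclusion

Weighted graphs of functions yield deterministic binary sensing matrices whose number of rows has optimal order for all $n\ge k\ge2$, and which correct any fixed fraction of errors below $1/4$. The tower of function fields keeps the field size bounded in terms of $k$ alone, and this is what makes the bound uniform in $n$.

Three limitations remain. The constants are far too large for practical use, so the gain over $k\log n$ is asymptotic in $k$. Columns are computed quickly from their labels, but we do not show how to find the $i$th label in time polynomial in $k$ and $\log n$. Finally, we prove no useful stability bound for general real signals when every measurement is slightly perturbed. It would be interesting to construct matrices of the same size in which every set of $2k$ columns has condition number polynomial in $k$.

## References

[1] N. Alon, J. Bruck, J. Naor, M. Naor, and R. M. Roth, Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs, IEEE Trans. Inform. Theory **38** (1992), no. 2, 509–516.

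[2] N. Alon, J. Edmonds, and M. Luby, Linear time erasure codes with nearly optimal recovery, Proc. 36th FOCS (1995), 512–519.

[3] V. Bhargava, S. Ghosh, M. Kumar, and C. K. Mohapatra, Fast, algebraic multivariate multipoint evaluation in small characteristic and applications, Proc. 54th STOC (2022).

[4] N. H. Bshouty and H. Mazzawi, On parity check (0,1)-matrix over $\mathbb Z_p$, Proc. 22nd SODA (2011), 1383–1394.

[5] N. H. Bshouty and H. Mazzawi, Algorithms for the coin weighing problems with the presence of noise, ECCC Report TR11-124 (2011).

[6] R. A. DeVore, Deterministic constructions of compressed sensing matrices, J. Complexity **23** (2007), 918–925.

[7] C. Diem, On the discrete logarithm problem in class groups of curves, Math. Comp. **80** (2011), 443–475.

[8] J. D. Dixon, Exact solution of linear equations using $p$-adic expansions, Numer. Math. **40** (1982), 137–141.

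[9] E. Egorova, M. Fernandez, G. Kabatiansky, and M. H. Lee, Signature codes for weighted noisy adder channel, multimedia fingerprinting and compressed sensing, Des. Codes Cryptogr. **87** (2019), 455–462.

[10] G. D. Forney, Generalized minimum distance decoding, IEEE Trans. Inform. Theory **12** (1966), 125–131.

[11] A. Garcia and H. Stichtenoth, On the asymptotic behaviour of some towers of function fields over finite fields, J. Number Theory **61** (1996), 248–273.

[12] V. Guruswami and P. Indyk, Expander-based constructions of efficiently decodable codes, Proc. 42nd FOCS (2001), 658–667.

[13] M. Hahn-Klimroth and N. Müller, Near optimal efficient decoding from pooled data, arXiv:2108.04342.

[14] F. Hess, Computing Riemann-Roch spaces in algebraic function fields and related topics, J. Symbolic Comput. **33** (2002), 425–445.

[15] S. Hoory, N. Linial, and A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. **43** (2006), 439–561.

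[16] S. Li, F. Gao, G. Ge, and S. Zhang, Deterministic construction of compressed sensing matrices via algebraic curves, IEEE Trans. Inform. Theory **58** (2012), no. 8, 5035–5041.

[17] G. L. Matthews and J. D. Peachey, Compressed sensing matrices from function fields defined by linearized polynomials, preprint (2015).

[18] J. Naor and M. Naor, Small-bias probability spaces: efficient constructions and applications, SIAM J. Comput. **22** (1993), 838–856.

[19] F. Parvaresh and A. Vardy, Correcting errors beyond the Guruswami-Sudan radius in polynomial time, Proc. 46th FOCS (2005), 285–294.

[20] A. N. Skorobogatov and S. G. Vlăduţ, On the decoding of algebraic-geometric codes, IEEE Trans. Inform. Theory **36** (1990), 1051–1060.

[21] D. A. Spielman, Linear-time encodable and decodable error-correcting codes, IEEE Trans. Inform. Theory **42** (1996), 1723–1731.

[22] H. Stichtenoth, Algebraic Function Fields and Codes, 2nd ed., Springer, 2009.

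[23] I. Vorobyev, Complete traceability multimedia fingerprinting codes resistant to averaging attack and adversarial noise with optimal rate, arXiv:2108.09015.
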